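\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Random Walks and Deep Neural Networks Overcome the Curse of Dimensionality for the General Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of mesh based methods for the Stokes equations grows exponentially with the dimension. The Deep Galerkin Method (DGM) has been proposed as a remedy, but its convergence theory for these equations does not bound the size of the network. The known polynomial bounds for Dirichlet problems use the Feynman--Kac formula of a scalar equation. In this article, we consider the general Stokes equations with Dirichlet boundary condition on an arbitrary bounded convex domain. We construct a random walk that computes the velocity and the pressure at a point with accuracy $\epsilon$, at a cost that is polynomial in the dimension and of order $\epsilon^{-2}$ up to logarithms. Then, for efficiently computable data, we prove that deep networks of polynomial size approximate the velocity uniformly, approximate the pressure, and make the DGM objective function smaller than $\epsilon$. Finally, we treat the unsteady equations and show that the hypotheses matter. Deterministic algorithms have exponential cost even in a ball. Randomized algorithms have exponential cost on certain nonconvex domains where the Poisson equation is tractable.
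\end{abstract}

\begin{keyword}
general Stokes equations \sep Deep Galerkin Method \sep curse of dimensionality \sep neural network \sep random walk
\end{keyword}
\end{frontmatter}

\section{Introduction}

The general Stokes equations describe slow viscous flow, and they arise at every step of an implicit scheme for unsteady incompressible flow. Finite element, finite difference and spectral methods solve them well in two and three dimensions. In dimension $d$, however, a mesh has exponentially many cells. A method is said to overcome this curse of dimensionality if its cost is polynomial in $d$ and in the reciprocal of the accuracy $\epsilon$.

Deep learning methods such as the DGM \cite{SS} and physics-informed neural networks \cite{RPK} replace the mesh by a network and random sample points. Li, Yue, Zhang and Duan \cite{LYZD} applied the DGM to the general Stokes equations, with high dimensional problems as their motivation. They deduced from universal approximation that the objective function can be made arbitrarily small. This argument gives no bound on the number of neurons, so it leaves open whether the curse is overcome. They also asked whether randomness is of real benefit.

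For scalar equations much is now known. Networks of polynomial size were constructed for parabolic equations in the whole space in \cite{GHJW,HJKN}. Grohs and Herrmann \cite{GH} treated the Dirichlet problem for the Poisson equation on convex domains in the $L^2$ norm. Beznea \emph{et al.} \cite{BCLPZ} obtained uniform approximation under an exterior ball condition, and Kleinberg and Kruse \cite{KK} recently included constant drift and killing. These three works rest on the Feynman--Kac formula and on the walk on spheres of Muller \cite{Mu}.

The Stokes system does not fit this scheme. Its velocity has no maximum principle, and its pressure has no boundary condition. The stochastic representations of wall-bounded flows in \cite{CI,Qi} contain the boundary vorticity, which is itself unknown. Random walks for the related Lam\'e system have been analyzed on special domains such as unions of discs \cite{SSL}. To our knowledge, no bound polynomial in $d$ and $1/\epsilon$ has been published for the Stokes equations with Dirichlet condition, even on a cube.

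In this paper, we prove the following results. The shape of the domain and the size of the data enter the upper bounds polynomially.
\begin{itemize}
\item On every bounded convex domain, a random walk computes $u(x)$ and $p(x)$ at a cost polynomial in $d$, with the Monte Carlo rate $\epsilon^{-2}$ up to logarithms (Theorem \ref{thm:mc}). The domain is accessed only through membership tests.
\item For every non-affine $C^2$ activation function, networks of polynomial size approximate $(u,p)$ and have DGM objective at most $\epsilon$ (Theorem \ref{thm:nn}). Such networks also approximate unsteady Stokes flows (Theorem \ref{thm:time}).
\item Point evaluation has exponential cost if randomness is forbidden (Theorem \ref{thm:det}). The same is true if convexity is replaced by the ball condition that suffices for the Poisson equation (Theorem \ref{thm:pipe}).
\end{itemize}

The proof uses an iteration on the boundary values of the pressure. On a convex domain, each step of this iteration turns out to be an average with respect to a \emph{probability} measure. Hence $n$ steps can be simulated along one path, without nested sampling and without growing weights. We also show that the iteration has a spectral gap that is only polynomially small in $d$.

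Several ingredients are classical. Boundary equations for a harmonic pressure go back to Glowinski and Pironneau \cite{GP}; see also \cite{No}. Our iteration is of Uzawa type, with a preconditioner resembling that of Cahouet and Chabard \cite{CC}. The combination \eqref{phi} below is the one behind the Papkovich--Neuber representation, and the tilted steps are a discrete Doob transform. The gap comes from an improved Poincar\'e inequality in the sense of \cite{BS}. Walks with a fixed number of steps and non-maximal radii were used in \cite{BCLPZ}.

Section 2 gives the notation and the algorithm. Section 3 proves the convergence of the iteration, of the random walk and of the networks. Section 4 contains the unsteady problem and the two lower bounds, and Section 5 concludes.

\section{Methodology}

Let $\Omega\subset\R^d$ be bounded, open and convex. We study
\begin{equation}\label{stokes}
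\alpha u-\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
By translation and scaling, the viscosity is $1$ and $\Omega$ contains the unit ball. One integer $L$ measures the size of the problem.

\medskip\noindent\textbf{Assumption (A).} We have $2\le d\le L$, $0\le\alpha\le L$ and $B(0,1)\subset\Omega\subset B(0,L)$. The force $f$ is bounded by $L$ and $L$-Lipschitz on $\Omega$. The field $g$ belongs to $C^3(2\Omega)$, its partial derivatives of order $0$ to $3$ are bounded by $L$, and $\int_\Omega\nabla\cdot g=0$.

\medskip
Assumption (A) is in force in Sections 2 and 3. Problem \eqref{stokes} then has a weak solution $(u,p)\in H^1\times L^2$, unique up to a constant in $p$ \cite{GR}.

The letter $C$ denotes absolute constants, and
\[
X\lesssim Y\quad\text{means}\quad X\le L^CY .
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega,dx/|\Omega|)$. The operator $G_\alpha=(\alpha-\Delta)^{-1}:H^{-1}\to H^1_0$ acts componentwise on vector fields.

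In place of the distance to the boundary we use
\[
\delta(x)=1-\inf\{t>0:x\in t\Omega\},\qquad e(x)=\nabla\delta(x),\qquad h_x(z)=1+e(x)\cdot z .
\]
The function $\delta$ is concave and $1$-Lipschitz, and $B(x,\delta(x))\subset\Omega$ for $x\in\Omega$. On the null set where $\delta$ is not differentiable, $e(x)$ is any limit of gradients. Euler's identity $e(x)\cdot x=\delta(x)-1$ and concavity give
\begin{equation}\label{geom}
1/L\le|e(x)|\le1,\qquad h_x\ge\delta,\qquad h_x(x)=\delta(x).
\end{equation}
In the coordinates $x=ty$, $y\in\partial\Omega$, we have $\delta=1-t$. The measure $dx/|\Omega|$ is the product of $d\,t^{d-1}dt$ and a probability measure on $\partial\Omega$. In particular, the distribution of $\delta$ has density at most $d$.

\begin{lemma}\label{lem:std}
(i) If $F\in L^2$, then $G_\alpha F\in H^2$ and $\|D^2G_\alpha F\|\le\|F\|$.

(ii) If $z$ and $\Delta z$ are locally bounded in $\Omega$, then $z\in C^1$ and
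\[
|\nabla z(x)|\lesssim\delta(x)^{-1}\sup|z|+\delta(x)\sup|\Delta z|,
\]
where the suprema are taken over $B(x,\delta(x)/2)$.

(iii) Let $z\in H^1$ and $z\le0$ on $\partial\Omega$. If $(\alpha-\Delta)z\le1$, then $z\le L^2\delta$. If $(\alpha-\Delta)z\le\delta^{-4/3}$, then $z\le5L^2\delta^{2/3}$.
\end{lemma}
\begin{proof}
On a convex domain, $\|D^2z\|\le\|\Delta z\|$ whenever $z\in H^1_0$ and $\Delta z\in L^2$ \cite[Sections 3.1--3.2]{Gr}. This gives (i). Part (ii) is \cite[(3.15)]{GT}, applied after mollification on an inscribed cube. If $\Theta$ is increasing and concave on $(0,1]$, then $-\Delta\Theta(\delta)\ge-L^{-2}\Theta''(\delta)$ in distributions, by \eqref{geom} and the concavity of $\delta$. Take $\Theta(t)=t-t^2/2$ or $\Theta(t)=t^{2/3}$. In both cases $\Theta(\delta)\in H^1_0$, and the weak maximum principle gives (iii).
\end{proof}

For probability measures $\mu_1$ on $\Omega$ and $\mu_2$ on $\partial\Omega$, the objective function of \cite{LYZD} is
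\[
J(U,P)=\int_\Omega\big(|\alpha U-\Delta U+\nabla P-f|^2+|\nabla\cdot U|^2\big)d\mu_1+\int_{\partial\Omega}|U-g|^2d\mu_2 .
\]
A neural network is an alternating composition of affine maps and a componentwise activation function. Its size is the number of its weights and thresholds.

Our networks will be built from a random walk. Let $\ell\ge1$ be an integer, the number of correct binary digits that we aim for. With a sufficiently large absolute integer $C_1$, put
\begin{equation}\label{par}
n=L^{C_1}\ell,\quad N=L^{C_1}n,\quad N'=L^{C_1}N,\quad\eta=2^{-n},\quad\lambda=1-\eta,
\end{equation}
\[
f_\lambda(x)=\lambda f(\lambda x),\qquad b=f_\lambda+2(\Delta g-\alpha g).
\]

A \emph{free step} from $x$ goes to $Y=x+\rho r\theta$. Here $\rho=\delta(x)/L$, and $r$ and $\theta$ are independent and uniform on $(0,1)$ and on the unit sphere. Thus $\delta(x)/2\le\delta(Y)\le2\delta(x)$. Define
\[
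\omega(r)=\int_r^1(r/t)^{d-1}(1-t)\,dt,\qquad\text{so that}\qquad\tfrac12r^{d-1}(1-r)^2\le\omega(r)\le\tfrac12 .
\]

\begin{lemma}\label{lem:mv}
Let $z\in C^1(\Omega)$ and $\Delta z=\nabla\cdot V+W$, with $V$ locally Lipschitz and $W$ locally bounded. Then
\begin{equation}\label{mv}
z(x)=\E\big[z(Y)-\rho(1-r)\,\theta\cdot V(Y)-\rho^2\omega(r)W(Y)\big].
\end{equation}
\end{lemma}
\begin{proof}
The law of $Y$ has a density, so by mollification we may assume that all functions are smooth. By the divergence theorem, $M(t)=\E z(x+\rho t\theta)$ satisfies
\[
M'(t)=\rho\,\E\,\theta\cdot V(x+\rho t\theta)+\rho^2\int_0^t(s/t)^{d-1}\E W(x+\rho s\theta)\,ds .
\]
Insert this in $\int_0^1M\,dt-M(0)=\int_0^1(1-t)M'(t)\,dt$.
\end{proof}

Let $h\ge\delta$ be affine. In an \emph{$h$-step} we draw $(r,\theta)$ as before, keep $\theta$ with probability $h(x+\rho r\theta)/(2h(x))$, and otherwise replace it by $-\theta$. Since $h$ is affine, the new law of $(r,\theta)$ has density $h(Y)/h(x)$ with respect to that of a free step.

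Algorithm 1 estimates the pressure. In each update, $\rho,r,\theta$ belong to the step just made and $X$ is the new position.

\begin{algorithm}[ht]
\caption{Random walk for the pressure}
\KwIn{an integer $\ell\ge1$ and a point $x$ with $\delta(x)\ge2^{-\ell}$}
\KwOut{$Z^p_\ell(x)$}
$X\leftarrow x$, $Z\leftarrow0$\;
\For{$k=n,n-1,\dots,0$}{
 \For{$t=1,\dots,N$}{make a free step and set $Z\leftarrow Z-\rho(1-r)\,\theta\cdot f(X)$\;}
 \lIf{$k=0$}{\Return $Z$}
 $Z\leftarrow Z-\nabla\cdot g(X)$, $e\leftarrow e(X)$, $h\leftarrow h_X$\;
 \If{a fair coin shows heads}{
  \For{$t=1,\dots,N'$}{
   make an $h$-step and set $Z\leftarrow Z-\rho(1-r)\,\theta\cdot f_\lambda(X)-\rho^2\omega(r)\,e\cdot b(X)/h(X)$\;
   with probability $\alpha\rho^2\omega(r)$, leave this loop\;}}
 $X\leftarrow\lambda X$\;}
\end{algorithm}

For the velocity, make $n$ free steps $X_t=X_{t-1}+\rho_tr_t\theta_t$ from $X_0=x$. Run Algorithm 1 independently from each $X_t$ and put
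\begin{equation}\label{Zu}
Z^u_\ell(x)=g(x)+\sum_{t=1}^n\Pi_t\Big[\rho_t^2\omega(r_t)(f+\Delta g-\alpha g)(X_t)-\rho_t(1-r_t)\,\theta_t\,Z^p_{\ell+n}(X_t)\Big],
\end{equation}
where $\Pi_t=\prod_{i<t}(1-\alpha\rho_i^2\omega(r_i))\in[0,1]$.

\section{Convergence}

We first study the deterministic iteration that Algorithm 1 simulates. We then estimate the bias of the walk, and finally turn the walk into a network.

\subsection{Convergence of the pressure iteration}

Let $p_0=-G_0\nabla\cdot f$. Given a bounded $p_k$ with $\Delta p_k=\nabla\cdot f$, define $q_k$, $w_k$ and $p_{k+1}\in H^1$ by
\begin{equation}\label{iter}
\begin{gathered}
q_k(x)=p_k(\lambda x),\qquad w_k=G_\alpha(f_\lambda+\Delta g-\alpha g-\nabla q_k),\\
\Delta p_{k+1}=\nabla\cdot f\ \text{ in }\Omega,\qquad p_{k+1}=q_k-\nabla\cdot(w_k+g)\ \text{ on }\partial\Omega .
\end{gathered}
\end{equation}
Since $\delta(\lambda x)\ge\eta$, Lemma \ref{lem:std} shows that $\nabla q_k$ is bounded and $w_k\in H^2$. So the boundary condition makes sense.

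Fix $x\in\Omega$, write $h=h_x$ and $e=e(x)$, and put
\begin{equation}\label{phi}
\phi=hq_k-2e\cdot w_k,\qquad\psi_{k,x}=\phi/h .
\end{equation}
We have $\Delta q_k=\nabla\cdot f_\lambda$. The two terms $2e\cdot\nabla q_k$ in $\Delta\phi$ cancel, and therefore
\begin{equation}\label{key}
\Delta\phi=\nabla\cdot(hf_\lambda)+e\cdot b+\alpha(\phi-hq_k).
\end{equation}
Finally, set
\begin{equation}\label{mk}
m_k(x)=\tfrac12q_k(x)+\tfrac12\psi_{k,x}(x)-\nabla\cdot g(x)=q_k(x)-\frac{e(x)\cdot w_k(x)}{\delta(x)}-\nabla\cdot g(x),
\end{equation}
and let $D_0=p_0$ and $D_{k+1}=p_{k+1}-m_k$. The next lemma shows that the iterates grow at most linearly, and that $m_k$ is close to $p_{k+1}$ near the boundary.

\begin{lemma}\label{lem:max}
For $0\le k\le n$,
\[
|p_k|+|D_k|\lesssim n,\qquad|w_k|\lesssim n\delta/\eta,\qquad\|D_k/\delta\|\lesssim n/\eta .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:std}(iii) gives $|p_0|\lesssim\delta$. Let $M=\sup|p_k|$. The functions $z=\pm\phi-Mh$ equal $h(\pm q_k-M)\le0$ on $\partial\Omega$, because $h\ge0$ there. By \eqref{key},
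\[
(\alpha-\Delta)z=\alpha h(\pm q_k-M)\mp\big(\nabla\cdot(hf_\lambda)+e\cdot b\big)\le L^C .
\]
Hence $z\lesssim\delta\le h$. It follows that
\begin{equation}\label{mp}
|\psi_{k,x}|\le M+L^C,\qquad|m_k|\le M+L^C .
\end{equation}

Next let $w=w_k\in H^2\cap H^1_0$. For almost every $y\in\partial\Omega$, both $w$ and $\nabla w$ are absolutely continuous along the ray $ty$ up to $t=1$. On this ray $e$ is constant and normal to $\partial\Omega$ at $y$, with $e\cdot y=-1$. The tangential derivatives of $w$ vanish, so $\nabla w(y)=v\otimes e$ for some vector $v$. Consequently $-e\cdot\nabla w(y)y=v\cdot e=\nabla\cdot w(y)$. Since $w(ty)=-\int_t^1\nabla w(sy)y\,ds$, we obtain
\begin{equation}\label{ray}
\Big|\nabla\cdot w-\frac{e\cdot w}{\delta}\Big|(ty)\lesssim\int_t^1|D^2w(sy)|\,ds .
\end{equation}
Thus the boundary values of $p_{k+1}$ are the radial limits of $m_k$. By \eqref{mp} and Lemma \ref{lem:std}(iii), $\sup|p_{k+1}|\le M+L^C$. Induction proves the first claim. Lemma \ref{lem:std} then gives $|\nabla q_k|\lesssim n/\eta$, $\|D^2w_k\|\lesssim n/\eta$ and the second claim.

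For the third claim, put $\chi=q_k-\nabla\cdot(w+g)$ and $z=p_{k+1}-\chi\in H^1_0$. From $\Delta z=\nabla\cdot(f-\nabla\chi)$ we get $\|\nabla z\|\lesssim n/\eta$. Since $D_{k+1}=z-(\nabla\cdot w-e\cdot w/\delta)$, estimate \eqref{ray} yields
\[
|D_{k+1}(ty)|\lesssim\int_t^1\big(|\nabla z|+|D^2w|\big)(sy)\,ds .
\]
Multiply by $t^{(d-1)/2}\le s^{(d-1)/2}$, apply Hardy's inequality in $1-t$, and integrate over $y$. This gives $\|D_{k+1}/\delta\|\lesssim\|\nabla z\|+\|D^2w\|$.
\end{proof}

To describe the error, define the following operators and inner product on $L^2$:
\[
\cS=-\nabla\cdot G_\alpha\nabla,\qquad\cB=I+\alpha G_0,\qquad\cT=I-\cB\cS,\qquad[q,q']=(\cB^{-1}q,q').
\]
By Poincar\'e's inequality $I\le\cB\le(1+L^3)I$, so $[q,q]\le\|q\|^2\lesssim[q,q]$.

\begin{lemma}\label{lem:gap}
With respect to $[\cdot,\cdot]$, the operator $\cT$ is self-adjoint and $0\le\cT\le I$. If $q\in L^2$ is harmonic and $[q,1]=0$, then
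\[
\|q\|^2\lesssim(\cS q,q),\qquad\|\cT^kq\|\lesssim\exp(-k/L^C)\|q\| .
\]
\end{lemma}
\begin{proof}
The form $[(I-\cT)q,q']=(\cS q,q')$ is symmetric, and
\begin{equation}\label{sup}
(\cS q,q)=\sup_{0\ne v\in H^1_0}\frac{(q,\nabla\cdot v)^2}{\alpha\|v\|^2+\|\nabla v\|^2}.
\end{equation}
Write $q=\cB z$. Then $[q,q]=\|z\|^2+\alpha\|\nabla G_0z\|^2$ and $(q,\nabla\cdot v)=(z,\nabla\cdot v)-\alpha(\nabla G_0z,v)$. Since $\|\nabla\cdot v\|\le\|\nabla v\|$ on $H^1_0$, the Cauchy--Schwarz inequality gives $0\le(\cS q,q)\le[q,q]$. This is the first assertion.

Suppose now that $q$ is harmonic near $\overline\Omega$, and take $v=\delta^2\nabla q$. Each $\partial_iq$ is harmonic, so integration by parts gives $\|\nabla v\|=\big\||\nabla\delta^2|\,\nabla q\big\|\le2\|\delta\nabla q\|$. Also $(q,\nabla\cdot v)=-\|\delta\nabla q\|^2$. By \eqref{sup},
\[
\|\delta\nabla q\|^2\le(4+\alpha)(\cS q,q).
\]
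Let $s=1/(2d+2)$, and let $\hat q$ be $q$ minus its mean over the convex set $\{\delta>s\}$. Integrating the identity
\[
\nabla\cdot(x\,\delta\hat q^2)=\big((d+1)\delta-1\big)\hat q^2+2\delta\hat q\,x\cdot\nabla q
\]
gives $\|\hat q\|\le(d+1)\|\delta\hat q\|+2L\|\delta\nabla q\|$. On a convex set, Poincar\'e's inequality holds with constant $\mathrm{diam}/\pi$ \cite{PW,Be}. Hence $\|\delta\hat q\|\le s\|\hat q\|+(L/s)\|\delta\nabla q\|$. Together these estimates give
\[
\min_{c\in\R}\|q-c\|^2\lesssim(\cS q,q).
\]
This extends to every harmonic $q\in L^2$, because $q(t\,\cdot)\to q$ in $L^2$ as $t\uparrow1$.

If $[q,1]=0$, then $[q,q]=\min_c[q-c,q-c]\lesssim(\cS q,q)$. For harmonic $q$ we have $(\alpha-\Delta)\cS q=0$, so $\cB\cS q$ is harmonic. Moreover $\cT1=1$. Thus $\cT$ preserves the harmonic functions with $[q,1]=0$, and $\cT\le1-L^{-C}$ on this subspace.
\end{proof}

From now on we fix the constant in $p$ by $[p-p_0,1]=0$. This choice does not depend on $\ell$. Any point normalization is recovered by subtraction.

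\begin{lemma}\label{lem:conv}
If $\delta(x)\ge2^{-\ell}$, then $|p_n(x)-p(x)|\le2^{-\ell-1}$. Moreover, in $\Omega$,
\begin{equation}\label{reg}
|p|\lesssim1+\log(1/\delta),\quad|\nabla p|\lesssim\delta^{-4/3},\quad|u-g|\lesssim\delta^{2/3},\quad|\nabla u|\lesssim\delta^{-1/3}.
\end{equation}
\end{lemma}
\begin{proof}
We have $u-g=G_\alpha(f+\Delta g-\alpha g-\nabla p)$ and $\Delta p=\nabla\cdot f$. So $p_0-p$ is harmonic, and
\[
\cS(p_0-p)=\nabla\cdot\big(g+G_\alpha(f+\Delta g-\alpha g-\nabla p_0)\big).
\]
The right side has norm $\lesssim1$, so $\|p_0-p\|\lesssim1$ by Lemma \ref{lem:gap}.

Similarly, $\xi_k=\nabla\cdot(w_k+g)$ equals $\cS(q_k-p)+\nabla\cdot G_\alpha(f_\lambda-f)$. It satisfies $(\alpha-\Delta)\xi_k=0$, so $\cB\xi_k$ is harmonic and has the same trace as $\xi_k$. Therefore
\[
p_{k+1}=q_k-\cB\xi_k+G_0\nabla\cdot(f_\lambda-f).
\]
Since $|f_\lambda-f|\lesssim\eta$, this gives $\|p_{k+1}-p-\cT(q_k-p)\|\lesssim\eta$.

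Lemmas \ref{lem:std}(ii) and \ref{lem:max} give $|q_k-p_k|\lesssim n\min(1,\eta/\delta)$, and hence $\|q_k-p_k\|\lesssim n\eta^{1/2}$. By Lemma \ref{lem:gap},
\[
\|p_n-p\|\lesssim\exp(-n/L^C)+n^22^{-n/2}.
\]
The function $p_n-p$ is harmonic. The mean value property on $B(x,\delta(x))$ yields
\[
|p_n(x)-p(x)|\le(L/\delta(x))^{d/2}\|p_n-p\| .
\]
By \eqref{par} this is at most $2^{-\ell-1}$ when $C_1$ is large.

For a given $x$, take $\ell=1+\lceil\log_2(1/\delta(x))\rceil$. The bound $|p_n|\lesssim n$ gives the first estimate in \eqref{reg}. The other three follow in turn from parts (ii), (iii) and (ii) of Lemma \ref{lem:std}.
\end{proof}

The bounds \eqref{reg} concern only the exact solution, so they persist when $C_1$ is enlarged below.

\subsection{Convergence of the random walk to the general Stokes solution}

\begin{lemma}\label{lem:walk}
Let $X_0=x,X_1,\dots$ be a sequence of free steps, and let $\gamma=1-1/(24L^5)$.

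(i) $\E\,\delta(X_t)^{1/2}\le\gamma^t$.

(ii) If $\delta(x)\ge\eta$ and $D$ is a Borel function with $|D|\le1$ and $\|D/\delta\|\le1/\eta$, then $\E|D(X_N)|\le4\eta$.
\end{lemma}
\begin{proof}
(i) By concavity, $\delta(Y)\le\delta(x)(1+s)$ with $s=r\,e(x)\cdot\theta/L$. The variable $s$ is symmetric and $\E s^2\ge1/(3L^5)$. Now use $\frac12(\sqrt{1+s}+\sqrt{1-s})\le1-s^2/8$ and iterate.

(ii) Let $\tau=\gamma^N\le\eta/2$ and $W=D^2\delta^{-3}\mathbf 1_{\{\delta<\tau\}}$. By truncation and monotone convergence we may treat $W$ as bounded. The function $G_0W$ is nonnegative, and it is harmonic in $B(x,\eta/2)$. We apply \eqref{mv} to it $N$ times, and then use the mean value property and $G_01\le L^2\delta$. This gives
\[
\E\big[\rho_N^2\omega(r_N)W(X_N)\big]\le G_0W(x)\le(2L/\eta)^d(W,G_01)\le(2L/\eta)^dL^2\eta^{-2}.
\]
Let $E$ be the event that $\delta(X_N)<\tau$ and $\eta\le r_N\le1-\eta$. On $E$ we have $\omega(r_N)\ge\eta^{d+1}/2$ and $D(X_N)^2\le4L^2\tau\rho_N^2W(X_N)$. Hence, for large $C_1$,
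\[
\E[D(X_N)^2;E]\le8L^4\tau(2L/\eta)^{2d+3}\le\eta^2 .
\]
By (i), the complement of $E$ has probability at most $2\eta+\gamma^{N/2}\le3\eta$.
\end{proof}

\begin{thm}\label{thm:mc}
Assume (A), and let $\delta(x)\ge2^{-\ell}$.

(i) The estimators use at most $L^C\ell^3$ steps, are bounded by $L^C\ell^3$, and satisfy
\[
|\E Z^p_\ell(x)-p(x)|\le2^{-\ell},\qquad|\E Z^u_\ell(x)-u(x)|\le2^{-\ell}.
\]

(ii) Let $2^{3-\ell}\le\epsilon<1$. A randomized algorithm computes $u(x)$ and $p(x)$ with error at most $\epsilon$, with probability at least $3/4$. It uses at most $(L\ell)^C\epsilon^{-2}$ bit operations, membership tests for $\Omega$, and values of $f$ and $g$. These values are needed only with accuracy $(\epsilon/(L\ell))^C$.
\end{thm}
\begin{proof}
(i) The number of steps follows from \eqref{par}. After an $h$-step we have $h(X)\ge\delta(X)\ge\rho$, so each update changes $Z$ by at most $L^C$. This bounds the estimators.

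At the start of round $k$ of Algorithm 1 we have $\delta(X)\ge\eta$. Let $I_k=\E[Z+p_k(X)]$ at that moment, so that $I_n=p_n(x)$. By \eqref{mv}, the free steps leave $\E[Z+p_k(X)]$ unchanged. After these steps, Lemmas \ref{lem:max} and \ref{lem:walk}(ii) give $\E|D_k(X)|\lesssim n\eta$. For $k=0$ this says $|\E Z^p_\ell(x)-I_0|\lesssim n\eta$. For $k\ge1$ it allows us to replace $p_k(X)$ by $m_{k-1}(X)$.

Call the current position $x'$, and write $q=q_{k-1}$ and $\psi=\psi_{k-1,x'}$. By \eqref{mk}, once $\nabla\cdot g(x')$ has been subtracted, the coin chooses between $q(x')$ and $\psi(x')$. Apply \eqref{mv} to \eqref{key} at any point $y\in\Omega$, and divide by $h(y)$. With $\kappa=\alpha\rho^2\omega(r)\in[0,1]$, we obtain for an $h$-step from $y$
\[
\psi(y)=\E^h\Big[(1-\kappa)\psi(Y)+\kappa q(Y)-\rho(1-r)\,\theta\cdot f_\lambda(Y)-\rho^2\omega(r)\frac{e\cdot b(Y)}{h(Y)}\Big].
\]
The inner loop iterates this identity. If the random exit occurs, the terminal value is $q(X)$. Otherwise it is $\psi(X)$, which differs from $q(X)$ by at most $2|w_{k-1}(X)|/h(X)$.

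A sequence of $N'$ $h$-steps has density $h(X_{N'})/h(x')$ with respect to free steps, and $h(x')=\delta(x')\ge2^{-N}\eta$. By Lemmas \ref{lem:max} and \ref{lem:walk}(i), the mean error made by always using $q(X)$ is at most
\[
\frac{2\,\E|w_{k-1}(X_{N'})|}{h(x')}\lesssim\frac{n\,2^N\gamma^{N'}}{\eta^2}\le n\eta .
\]
Since $q(X)=p_{k-1}(\lambda X)$, we have shown that $|I_k-I_{k-1}|\lesssim n\eta$. Summing gives $|\E Z^p_\ell(x)-p_n(x)|\lesssim n^22^{-n}$. Lemma \ref{lem:conv} completes the proof for the pressure.

For the velocity, apply \eqref{mv} to the components of $w=u-g$:
\[
w(y)=\E\big[(1-\kappa)w(Y)+\rho^2\omega(r)(f+\Delta g-\alpha g)(Y)-\rho(1-r)\,\theta\,p(Y)\big].
\]
After $n$ iterations the remainder is $\lesssim\gamma^n$, by \eqref{reg} and Lemma \ref{lem:walk}(i). Since $\delta(X_t)\ge2^{-\ell-n}$, replacing each $p(X_t)$ by $Z^p_{\ell+n}(X_t)$ changes the mean by at most $n2^{-\ell-n}$. The result is \eqref{Zu}, and the total bias is at most $2^{-\ell}$.

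(ii) It remains to control rounding, including that of the discontinuous function $e$. Let $N_*$, with $n\le N_*\lesssim\ell^3$, bound the total number of steps, and put $\sigma=2^{-\ell-N_*}$. Every visited point has $\delta\ge\sigma$.

Run the exact algorithm and a rounded copy with the same random variables. The copy carries $Cd(\ell+N_*)$ binary digits and finds $\delta$ by bisection with membership tests. The digits of $r$, $\theta$ and $\omega(r)$ can be produced from random bits in polynomial time, up to an event of probability $\sigma$. While the random decisions agree, each step at most doubles the distance between the two positions and adds a rounding error. So the positions stay within $\sigma^{d+8}$ of each other.

The copy replaces $e$ by the vector $e^t$ of forward difference quotients of $\delta$ with step $t=\sigma^{d+4}$. Rounding changes $e^t$ by $\lesssim\sigma^4$. By concavity, the integral of $|e^t_i-e_i|$ over any line in the $i$-th coordinate direction is at most $2t$. The vector $e$ is needed only after a free step, and on $\{r\ge\sigma\}$ such a step has density at most $\sigma^{1-d}/|B(0,\rho)|$. Therefore
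\[
\E\big[|e^t-e|(Y);\,r\ge\sigma\big]\lesssim t\sigma^{1-d}/\rho\lesssim\sigma^4 .
\]
Thus $e$ is computed with error $\lesssim\sigma^3$, outside an event of probability $\lesssim\sigma$. Since $h\ge\sigma$, all decision probabilities and all coefficients of the data are then computed with error $\lesssim\sigma$. Hence the two runs separate with probability $\lesssim N_*\sigma$.

Let the copy return $0$ if any quantity exceeds twice its a priori bound. Rounding then changes the mean by at most $L^CN_*^2\sigma\le2^{-\ell}$. We compute $\nabla\cdot g$ and $\Delta g$ by finite differences. Since $g\in C^3$, data of the stated accuracy change the mean by at most $\epsilon/8$. Finally, average $L^C\ell^6\epsilon^{-2}$ independent runs and apply Chebyshev's inequality.
\end{proof}

If $\delta(x)\le(\epsilon/L)^C$, then $g(x)$ already approximates $u(x)$ by \eqref{reg}. So the cost of computing the velocity is uniform on $\overline\Omega$.

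\subsection{Convergence of the objective function and of the neural network}

A small network can exist only if the data have a short description. We use the following condition.

\medskip\noindent\textbf{Assumption (B).} There is $a\ge1$ with this property. For every integer $m\ge1$, Boolean circuits with at most $(Lm)^a$ gates evaluate $f$ on $\Omega$ and $g$ on $2\Omega$ with error $1/m$, and $\delta$ on $2\Omega$ with error $2^{-m}$, at the points of $2^{-m}\mathbb Z^d$.

\medskip
This holds if ReLU networks of polynomial size, with weights at most exponential in the size, reach these accuracies, since such networks can be rounded and simulated. A hypothesis of the same form is used in \cite{GH}. The condition on $\delta$ holds for cubes, for ellipsoids, and for all polytopes with polynomially many facets.

The objective function contains second derivatives, whereas the walk gives only values. The next lemma closes this gap. It uses $d+1$ shifted grids, as in \cite{Ch}, and the familiar emulation of a square by a smooth activation function, as in \cite{KL}.

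\begin{lemma}\label{lem:net}
Let $1/\tau$ be a positive integer. Let the partial derivatives of order $0$ to $3$ of a function $\Psi$ be bounded by $A\ge1$ on $\Omega'=\overline\Omega+[-2\tau,2\tau]^d$. Suppose that a Boolean circuit with $M$ gates evaluates $\Psi$ with error $\tau^3$ on $\Omega'\cap\frac{\tau}{d+1}\mathbb Z^d$. Then, for every non-affine $\varphi\in C^2(\R)$, there is a network $\Phi$ with activation $\varphi$ and size at most $(LAM/\tau)^C$ such that
\[
|\partial^\beta(\Phi-\Psi)|\lesssim A\tau\quad\text{on }\overline\Omega,\qquad|\beta|\le2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: splines.} Let $\Lambda_j=\tau(\mathbb Z+\frac j{d+1})$ for $0\le j\le d$, and let $s=\tau/(2d+2)$. Choose a $C^2$ cubic spline $\vartheta_j$ with values in $[0,1]$ that equals $0$ within distance $s/2$ of $\Lambda_j$ and equals $1$ at distance at least $s$. We can arrange $|\vartheta_j^{(i)}|\lesssim\tau^{-i}$ for $i\le2$. Put
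\[
\chi_j(x)=\prod_{i=1}^d\vartheta_j(x_i),\qquad\pi_j=\chi_j\prod_{k<j}(1-\chi_k).
\]
Each coordinate of $x$ is closer than $s$ to at most one of the $d+1$ sets $\Lambda_j$. Hence some $\chi_j(x)$ equals $1$, and $\sum_j\pi_j=1$. Also $|\partial^\beta\pi_j|\lesssim\tau^{-|\beta|}$ for $|\beta|\le2$.

On each cube of the grid $\Lambda_j^d$ that meets $\overline\Omega$, take the quadratic Taylor polynomial of $\Psi$ at the lowest corner. Replace its value and derivatives there by the circuit values and their central differences with step $\tau$. The resulting polynomial $T_j$ satisfies $|\partial^\beta(T_j-\Psi)|\lesssim A\tau^{3-|\beta|}$ on the cube. Its coefficients in the monomial basis need $C\log(LA/\tau)$ digits, and a circuit of NAND gates of polynomial size computes them from the index of the cube. By the product rule, $\Phi_0=\sum_j\pi_jT_j$ satisfies the required estimate.

At distance at least $s/4$ from $\Lambda_j$, each binary digit of the index of the interval containing $x_i$ agrees with a $C^2$ cubic spline with values in $[0,1]$. Feed these splines into the circuit, and replace each NAND gate by $(y,z)\mapsto1-yz$. This reproduces $T_j$ near the support of $\pi_j$.

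On $[-L,L]$, each of our splines is a constant plus a combination of $\lesssim1/\tau$ truncated cubes $(x_i-t)_+^3$. So $\Phi_0$ is obtained from constants, coordinates and truncated cubes by $M'\le(LAM/\tau)^C$ additions and multiplications. All intermediate results are bounded by $R=(LA/\tau)^C$.

\emph{Step 2: polynomials.} By induction, the first and second derivatives of the intermediate results are bounded by $R^{CM'}$. Each operation therefore amplifies a $C^2$ error smaller than $1$ by at most $R^{CM'}$. It is enough to approximate the truncated cubes in $C^2$ with error $\tau R^{-CM'^2}$.

Let $Q_m$ be the $m$-th iterate of $Q(t)=(3t-t^3)/2$ on $[-1,1]$, and let $\mu=(3/2)^m$. The chain rule gives $|Q_m^{(i)}|\le C\mu^i$ for $i\le3$. On $[0,1]$ we have
\[
0\le1-Q(t)=(1-t)^2(1+t/2)\le(1-t)^{3/2},
\]
and so $0\le1-Q_m(t)\le\exp(-\mu t)$. By interpolation, the $C^2$ norm of $1-Q_m$ on $[\mu^{-3/4},1]$ decays faster than any power of $\mu$. For $|t|\le\mu^{-3/4}$, both $t^3Q_m(t)$ and $|t|^3$ have $C^2$ norm at most $C\mu^{-1/4}$. Since $Q_m$ is odd,
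\[
\big\|t^3Q_m(t)-|t|^3\big\|_{C^2[-1,1]}\le C\mu^{-1/4}.
\]
Now use $t_+^3=(t^3+|t|^3)/2$, rescale, and take $m=\lceil CM'^2\log R\rceil$. We obtain a polynomial $\Phi_1$ that satisfies the required estimate and is computed by $(LAM/\tau)^C$ additions and multiplications.

\emph{Step 3: networks.} The identity $4yz=(y+z)^2-(y-z)^2$ expresses a product by squares. With $z=1$ it carries a value to the next layer. Thus $\Phi_1$ is a network of polynomial size with activation $t^2$. Choose $t_0$ with $\varphi''(t_0)\ne0$. As $\xi\to0$,
\[
\frac{\varphi(t_0+\xi t)+\varphi(t_0-\xi t)-2\varphi(t_0)}{\xi^2\varphi''(t_0)}\longrightarrow t^2\quad\text{in }C^2_{\rm loc}(\R).
\]
Substitution gives networks with activation $\varphi$ and a fixed architecture that converge to $\Phi_1$ in $C^2(\overline\Omega)$. Take $\xi$ small.
\end{proof}

\begin{thm}\label{thm:nn}
Assume (A) and (B), and let $\varphi\in C^2(\R)$ be non-affine. For every $0<\epsilon<1$ there is a network $(U,P)$ with activation $\varphi$ and size at most $(L/\epsilon)^{Ca}$ such that
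\[
\sup_\Omega|U-u|\le\epsilon,\qquad\sup_\Omega\delta^{1/3}|P-p|\le\epsilon,\qquad\|P-p\|\le\epsilon,
\]
and $J(U,P)\le\epsilon$ for all probability measures $\mu_1$ and $\mu_2$.
\end{thm}
\begin{proof}
Let $0<s<1/2$. Let $\zeta$ have independent coordinates, each a sum of four independent uniform variables on $[-s/(16d),s/(16d)]$. Then $|\zeta|\le s/4$. For $\delta(x)\ge-s/4$, the point $x^*=(1-s)x+\zeta$ has $\delta(x^*)\ge s/2$. Put
\[
\tilde u(x)=\E u(x^*),\qquad\tilde p(x)=(1-s)\E p(x^*).
\]
Differentiating the density of $\zeta$ and using \eqref{reg}, we see that the derivatives of $\tilde u$ and $\tilde p$ up to order $3$ are bounded by $A=L^Cs^{-4}$. On $\overline\Omega$ we have $\nabla\cdot\tilde u=0$ and
\[
|\alpha\tilde u-\Delta\tilde u+\nabla\tilde p-f|=\big|(2s-s^2)\alpha\tilde u+(1-s)^2\E f(x^*)-f\big|\lesssim s .
\]
Integrate the gradient bounds \eqref{reg} from $x$ to $(1-s)x$, and then to $x^*$. Together with the bound for $p$, this gives
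\[
|\tilde u-u|\lesssim s^{2/3},\qquad|\tilde p-p|\lesssim\min\{s\delta^{-4/3},\delta^{-1/12}\}\le s^{1/5}\delta^{-1/3}.
\]

Let $\tau\le s/(8d)$ with $1/\tau$ an integer, so that $\delta\ge-s/4$ on $\Omega'$. We can evaluate $(\tilde u,\tilde p)$ with error $\tau^3$ at a point of $\Omega'$ by sampling $\zeta$, applying Theorem \ref{thm:mc}(ii), and averaging. Rounding $\zeta$ is harmless by \eqref{reg}.

The lattice in Lemma \ref{lem:net} has at most $(L/\tau)^{Cd}$ points in $\Omega'$. Taking medians of polynomially many runs makes the failure probability smaller than the reciprocal of this number. So one choice of the random bits succeeds at all these points, which is Adleman's argument \cite{Ad}. Fix these bits, and use the circuits of (B) for $f$, $g$ and $\delta$. The result is a Boolean circuit with $(L/\tau)^{Ca}$ gates.

Apply Lemma \ref{lem:net} to each component of $(\tilde u,\tilde p)$. The resulting network differs from $(\tilde u,\tilde p)$ by $\lesssim s^{-4}\tau$ in $C^2(\overline\Omega)$. Choose first $s$ and then $\tau$ of the order of sufficiently large fixed powers of $\epsilon/L$. Since $u=g$ on $\partial\Omega$ and $\|\delta^{-1/3}\|^2\le3d$, all the claims follow.
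\end{proof}

Every bounded non-constant $C^2$ function is non-affine. Theorem \ref{thm:nn} therefore covers all such activation functions, which is the class considered in \cite{LYZD}.

\section{Examples}

The first example uses the parameter $\alpha$ to pass to unsteady flow. The other two show that neither randomness nor convexity can be dropped from Theorem \ref{thm:mc}.

\subsection{The unsteady Stokes equations}

Let $\mathbb P$ be the Leray projection and $\mathcal A$ the Stokes operator with no-slip condition. The field $v(t)=\exp(-t\mathcal A)\mathbb Pf$ solves
\[
\partial_tv-\Delta v+\nabla\pi=0,\quad\nabla\cdot v=0,\quad v|_{\partial\Omega}=0,\quad v(0)=\mathbb Pf .
\]

\begin{thm}\label{thm:time}
Under the assumptions of Theorem \ref{thm:nn}, for every $t\ge1/L$ and $0<\epsilon<1$ there is a network $U$ of size at most $(L/\epsilon)^{Ca}$ with $\|U-v(t)\|\le\epsilon$.
\end{thm}
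\begin{proof}
By Saff, Sch\"onhage and Varga \cite{SSV}, there is a polynomial $R$ of degree less than $m$ such that
\[
\sup_{z\ge0}\big|\exp(-z)-R(z)(1+z/m)^{-m}\big|\le Cm2^{-m}.
\]
In the variable $y=(1+z/m)^{-1}$, the approximant is a polynomial $\sum_{k=1}^ma_ky^k$. It is bounded by $C$ on $[0,1]$, so $\sum|a_k|\le C^m$. Put $a_k=0$ for $k>m$.

Let $0<\sigma\le1/2$ and $s_i=\sigma i/(2m)$ for $1\le i\le2m$. Define $c_i$ by $\sum_ic_is_i^{k-1}=a_k$ for $1\le k\le2m$. Then $c_i=\sum_ka_kl_{i,k-1}$, where $l_{i,j}$ is the coefficient of $s^j$ in the $i$-th Lagrange polynomial of these nodes. The nodes are equally spaced, so $|l_{i,j}|\le C^m\sigma^{-j}$. Hence $\sum|c_i|\le C^m\sigma^{-m}$. Expanding in geometric series gives
\[
\Big|\sum_i\frac{c_iy}{1-s_iy}-\sum_ka_ky^k\Big|\le2\sigma^{2m}\sum_i|c_i|\le2(C\sigma)^m .
\]
Fix $\sigma$ with $C\sigma\le1/2$, and note that $y/(1-s_iy)=m/(m(1-s_i)+z)$. By the spectral theorem,
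\[
\Big\|v(t)-\frac mt\sum_ic_i(\alpha_i+\mathcal A)^{-1}\mathbb Pf\Big\|\le CLm2^{-m},\qquad\alpha_i=\frac{m(1-s_i)}t\le mL .
\]
Take $m=\lceil C\log(L/\epsilon)\rceil$, so that $\frac mt\sum|c_i|\le(L/\epsilon)^C$. Each resolvent is the velocity in \eqref{stokes} with $\alpha=\alpha_i$ and $g=0$. Approximate it with error $(\epsilon/L)^C$ by Theorem \ref{thm:nn}, with $mL$ in place of $L$, and form the linear combination.
\end{proof}

\subsection{The Stokes equations in a ball}

The next result follows by the usual fooling function argument.

\begin{thm}\label{thm:det}
Let $d\ge4$, $\Omega=B(0,1)$, $\alpha=0$ and $g=0$. Suppose that a deterministic algorithm, possibly adaptive, computes $u(0)$ with error less than $1/(5000d)$ for every $2$-Lipschitz $f$ with $|f|\le1$. Then it needs more than $2^{d-2}/d$ values of $f$.
\end{thm}
\begin{proof}
With $r=|y|$ and $\mathbf e_1=(1,0,\dots,0)$, put
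\[
z(y)=k(r)\mathbf e_1+\frac{rk'(r)}{d-1}\Big(\mathbf e_1-\frac{y_1y}{r^2}\Big),\qquad k(r)=\frac{d-1}{2(d-2)|S^{d-1}|}\Big(r^{2-d}-\frac d2+\frac{d-2}2r^2\Big).
\]
The term $r^{2-d}$ gives the Stokeslet. The other terms give a divergence-free quadratic field, which solves the homogeneous Stokes equations. Since $k(1)=k'(1)=0$, the field $z$ is the Green function with pole $0$. Hence $u_1(0)=\int z\cdot f\,dy$. Moreover $k\ge0$, and $k\ge r^{2-d}/(4|S^{d-1}|)$ for $r\le1/2$.

Suppose that for $f=0$ the algorithm queries a set $E$ of at most $2^{d-2}/d$ points. Let $\chi=\min\{1/8,\dist(\cdot,E)\}$ and $f=\chi y_1y$. The forces $\pm f$ are admissible and vanish on $E$, so they produce the same output.

For $r\ge1/4$, a ball of radius $1/8$ covers at most the fraction $2^{1-d}$ of the sphere $|y|=r$, since surface area is monotone on convex bodies. Therefore
\[
u_1(0)=\int\chi\,y_1^2\,k\,dy\ge\frac1{32}\int_{1/4}^{1/2}r^3\Big(\frac1d-2^{1-d}\#E\Big)dr>\frac1{5000d}.
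\]
The algorithm fails for $f$ or for $-f$.
\end{proof}

\subsection{The driven pipe flow}

Under a uniform exterior ball condition, the Poisson equation can be solved with polynomially many values of the distance function \cite{BCLPZ}. This fails for the Stokes equations, because an incompressible fluid feels an obstruction however far away it lies along a pipe.

\begin{thm}\label{thm:pipe}
Let $d$ be even, $\alpha=0$ and $g=0$. There is a finite family of connected domains in $B(0,\sqrt d)$, satisfying the interior and exterior ball conditions with radius $1/100$, a common point $x_0$, and a common force $f$ with supremum and Lipschitz constant at most $C$, with the following property. A randomized algorithm that computes $u(x_0)$ with error less than $1/(Cd^2)$ and probability at least $2/3$ on each domain needs at least $2^{d/2}/3$ values of $\dist(\cdot,\R^d\setminus\Omega)$.
\end{thm}
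\begin{proof}
Identify $\R^d$ with $\mathbb C^m$. Let $K=\mathrm{diag}(\mathrm i\,2^{-k})_{0\le k<m}$ and $\Gamma(s)=\exp(sK)(1,\dots,1)$. This closed curve has period $2^m\pi$, and all its derivatives have length between $1$ and $2/\sqrt3$. If $\pi\le|s|\le2^{m-1}\pi$, then $2^{-k}|s|\in[\pi/2,\pi]$ for some $k<m$. Using $k=0$ for $|s|\le\pi$, we obtain
\begin{equation}\label{sep}
|\Gamma(s)-\Gamma(s')|\ge\tfrac12\min\{1,|s-s'|\},
\end{equation}
where $|s-s'|$ is the distance modulo the period.

Put $r=1/100$ and $\Gamma_0=\Gamma$. For $1\le j\le2^m$, let $\Gamma_j$ be $\Gamma$ with the parameter interval $I_j=(j\pi,j\pi+1)$ removed. Let $\Omega_j$ be the open $r$-neighborhood of $\Gamma_j$.

If $\dist(x,\Gamma_j)<4r$, then by \eqref{sep} any two nearest points have parameters within $16r$ of each other. On the interval between them, the second derivative of $\frac12|x-\Gamma(s)|^2$ exceeds $1/2$. So the nearest point is unique, and both ball conditions follow.

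Let $s(x)$ be the parameter of the nearest point on $\Gamma_0$. By the implicit function theorem, its first and second derivatives are bounded by $C$ in operator norm on the $4r$-neighborhood. Take $f=\nabla s$. For $j\ge1$, the function $s$ omits the midpoint of $I_j$ on $\Omega_j$ and so has a single-valued branch there. Thus on $\Omega_j$ the solution is $u=0$, $p=s$.

On $\Omega_0$, put $\chi=r^2-\dist(x,\Gamma)^2$ and $v=\chi Kx$. The rotations $\exp(tK)$ preserve $\chi$ and increase $s$ by $t$. Hence $v\in H^1_0$, $\nabla\cdot v=0$ and $f\cdot v=\chi$. Since $|Kx|\le2$, we also have $|\Delta v|\le Cd$. The volume element of the tube is affine in the normal coordinates, so the mean of $\chi$ is $2r^2/(d+1)$. Testing the equation with $v$ gives
\[
\int_{\Omega_0}\chi=-\int_{\Omega_0}u\cdot\Delta v .
\]
Therefore $|u(x_0)|\ge2/(Cd^2)$ at some point $x_0$. By rotational symmetry we may take $s(x_0)=2$, so that $x_0$ lies in every $\Omega_j$.

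The algorithm must therefore distinguish $\Omega_0$ from each $\Omega_j$. Their distance functions differ only on $\{x\in\Omega_0:s(x)\in I_j\}$. When run on $\Omega_0$, the algorithm must query each of these $2^m$ disjoint sets with probability at least $1/3$.
\end{proof}

\section{Conclusions}

On convex domains, the general Stokes equations with Dirichlet condition are free of the curse of dimensionality in two senses. A random walk computes point values at polynomial cost. Deep networks of polynomial size approximate the solution and make the DGM objective function small. For point values, randomness gives an exponential gain, which answers one form of the question raised in \cite{LYZD}. The pipe flow shows that the Stokes equations need a global geometric hypothesis that the Poisson equation does not.

We have not optimized the exponents, and they are large. Theorem \ref{thm:nn} bounds the number of weights but not their magnitude, and it does not assert that gradient descent finds the network. Discontinuous boundary data, as in the driven cavity, are not covered. It also remains open whether Theorem \ref{thm:time} holds in the uniform norm, and whether a polynomial bound for the reciprocal of the inf-sup constant can replace convexity on regular domains.

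\end{document}
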